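# Under Logarithmic Loss, Every Stable Language for the Gaussian Channel Is Nearly Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao, Cao and Gündüz distinguish language design, where the encoder and decoder are chosen together, from language exploitation, where each side adapts to the other. We show that repeated exploitation can do the work of design. The setting is $n$ uses of the white Gaussian channel, an arbitrary prior on finitely many meanings, an unrestricted codebook, logarithmic loss, and a price $\lambda\in(0,1]$ on energy. Every stable fixed point of alternating best responses has an objective within $K\sqrt n/\lambda$ of the global optimum, where $K$ is an absolute constant. From every initial codebook, the objective converges almost surely to such a value when the steps are subject to random errors of arbitrarily small total size. For equiprobable meanings and fixed power, every local minimizer of the logarithmic loss at a rate $R$ below the capacity $C$ has error probability at most $\exp(1-cn(e^{-2R}-e^{-2C})^2)$, with $c>0$ absolute. Local optimality for this loss therefore suffices to achieve capacity. The main tool is a pointwise version of Stam's inequality for two posterior samples.

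## I. Introduction

### A. Can a good language form without being designed?

In the framework of Shao, Cao and Gündüz [1], a language consists of an *expression*, which maps meanings to messages, and an *interpretation*, which maps received messages to meanings. There are two ways to improve it.

- **Design.** The parties choose both maps together. This is the classical coding problem.
- **Exploitation.** One party optimizes its own map while the other map stays fixed.

Section V-B of [1] considers parties that keep adapting to each other. It shows that they can miss each other forever when they move simultaneously. If they take turns, their common objective can only improve, but the process may stop at a poor language.

**Example 1 (Exploitation gets stuck).** On the binary symmetric channel with equal message costs, every codebook is a best response to its own optimal decoder [4]. Even the worst code is a fixed point.

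**Example 2 (Exploitation is used in practice).** Learned communication systems place real vectors in a codebook and adjust the encoder and decoder to reduce the cross-entropy loss [10]. The problem is nonconvex. Shannon's theorem says that good codebooks exist, but says nothing about the one at which training stops.

### B. Two problems

**Problem 1 (Quality).** How much worse than a designed language can a language be, if it is stable under mutual adaptation?

**Problem 2 (Reachability).** Does mutual adaptation lead from an arbitrary language to a good one?

### C. Contributions and roadmap

We answer both questions for the white Gaussian channel under logarithmic loss, with each codeword a free vector.

- For every prior and every energy price $\lambda\in(0,1]$, every stable language is within $K\sqrt n/\lambda$ of the optimal objective (Theorem 4). For sources of positive rate and fixed $\lambda$, the objective itself has order $n$.
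- For equiprobable meanings under an average-power or equal-energy constraint, every locally optimal code has exponentially small error at all rates below capacity (Theorem 6). This is a coding theorem that uses neither a random ensemble nor a global search.
- Alternating best responses, with arbitrarily small summable random errors, reach the objective value of a stable language almost surely (Theorem 7).

We do not show that local optima are exactly global, and we do not bound the number of rounds.

*Roadmap.* Section II discusses earlier work and Section III gives the model. Sections IV and V treat Problems 1 and 2. Section VI works through an example, Section VII lists open questions, and Section VIII concludes. The longer proofs are in the appendices.

## II. Related Works

### A. Language exploitation

The work [1] determines the distortion-cost region for one adaptation step over finite message sets. Hernández and von Stengel [4] study codes in which the encoder and decoder are mutual best responses, and prove the statement in Example 1 for the probability of error.

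Alternating a Bayesian listener with a speaker who maximizes log-probability is the basis of the rational speech act model [5]. Zaslavsky, Hu and Levy [6] identify that recursion as an alternating optimization. Monotone speaker-listener updates over noisy channels are studied in [7]. Monotonicity alone does not bound the distance from the optimum.

### B. Language design

The limits of designed Gaussian codes are known from Shannon [2] and, to second order, from Polyanskiy, Poor and Verdú [3]. Local improvement of codebooks goes back to Lloyd [8] and to Foschini, Gitlin and Weinstein [9].

Two earlier results give guarantees for every member of a class of solutions. Feinstein [12] shows that a maximal code is good, but maximality is a global condition: no codeword can be inserted anywhere. Zhu et al. [11] exclude spurious minima for noiseless cross-entropy classifiers whose dimension exceeds the number of classes. Here there is noise, and the number of meanings may be exponential in the dimension. We know of no earlier result that derives capacity from stability under infinitesimal changes of the codewords.

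### C. Borrowed ideas

Theorem 3 is a pointwise counterpart of Stam's inequality [13], whose analogy with isoperimetry is explained in [14]. The derivative formulas are relatives of the I-MMSE identity [15]. One step in Appendix B is in the spirit of Talagrand's positivity principle for overlaps [16]. Appendix E adapts the coupling argument of Jin et al. [17] for escaping saddle points.

## III. Problem Formulation

Logarithms are natural. The letters $K$ and $c$ denote positive absolute constants, which may change between occurrences.

**Definition 1 (Language, distortion and cost).** The meaning $W$ takes values in $\{1,\dots,N\}$, $N\ge2$, with probabilities $p_w>0$. An expression is a possibly random map from $W$ to a message $X\in\mathbb R^n$. The receiver observes $Y=X+Z$, where $Z\sim\mathcal N(0,I_n)$ is independent of $(W,X)$. An interpretation is a conditional distribution $q(w|y)$. The distortion and cost are

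$$D=\mathbb E[-\log q(W|Y)],\qquad L=\mathbb E|X|^2 .$$

For a price $\lambda\in(0,1]$, the objective is $D+\lambda L/2$. Its infimum over all languages, the value of language design, is denoted by $F^*$.

This differs from [1] in two ways. Messages are real vectors, and the interpretation is scored as a distribution.

A *codebook* $x=(x_1,\dots,x_N)\in\mathbb R^{nN}$ is a deterministic expression. The receiver's best response to it is the posterior

$$q_x(w|y)\propto p_w\exp\big(\langle x_w,y\rangle-|x_w|^2/2\big).$$

Let $J(x',x)$ be the objective of the expression $x'$ with the interpretation $q_x$. Put

$$F(x)=J(x,x)=H(W|Y)+\frac\lambda2\sum_wp_w|x_w|^2 .$$

The function $J$ is smooth, because the derivatives of its integrand are bounded by polynomials in $|Z|$, locally uniformly. Also, $-\log q_x(w|y)$ is convex in $y$, so $J(\cdot,x)$ is strongly convex. The transmitter therefore has a unique best response, even among random expressions:

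$$T(x)=\operatorname*{arg\,min}_{x'}J(x',x).$$

The map $T$ is one round of semantic decoding followed by semantic encoding. It is smooth by the implicit function theorem.

**Definition 2 (Stable language).** A codebook $x$, with its interpretation $q_x$, is *stable* if $T(x)=x$ and the Jacobian $DT(x)$ has no eigenvalue of modulus greater than one.

**Proposition 1.** *The fixed points of $T$ are the critical points of $F$. At a fixed point, $DT$ is self-adjoint for some inner product and has nonnegative eigenvalues. The fixed point is stable if and only if $\nabla^2F\succeq0$ there.*

*Proof.* The function $J(x,\cdot)$ is minimized at $x$, so $\nabla F(x)=\nabla_1J(x,x)$. This gives the first claim.

At a fixed point $x$, let $A=\nabla^2_{11}J(x,x)\succ0$. Differentiating $\nabla F(x)=\nabla_1J(x,x)$ and $\nabla_1J(T(x),x)=0$ gives

$$DT=I-A^{-1}\nabla^2F .$$

This matrix is self-adjoint for the inner product defined by $A$. Since $J(\cdot,x)-F$ is nonnegative and vanishes at $x$, we have $A\succeq\nabla^2F$. Thus the eigenvalues of $DT$ are nonnegative. One of them exceeds $1$ exactly when $\nabla^2F$ has a negative direction. ∎

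**Remark 1 (Learned codes).** Suppose a codebook is trained jointly with a decoder $q(w|y)\propto\exp(\langle a_w,y\rangle+b_w)$. The loss is convex in $(a,b)$, so at any joint local minimum the decoder is the posterior. The posterior's parameters depend continuously on the codebook. The codebook is therefore a local minimum of $F$, and hence stable.

## IV. Stable Languages

### A. Two explanations of one received message

Fix a codebook. Draw $W'$ from $q_x(\cdot|Y)$, independently of $W$ given $Y$. Write

$$X'=x_{W'},\qquad Z'=Y-X',\qquad \mathcal E=\{W'\ne W\},\qquad \varepsilon=\Pr(\mathcal E).$$

The triples $(W,W',Y)$ and $(W',W,Y)$ have the same law, so $Z'$ is also standard Gaussian. The error probability of the maximum a posteriori decoder is at most $\varepsilon$. The information density and its positive part are

$$i=\log\frac{q_x(W|Y)}{p_W},\qquad \iota=\max(i,0).$$

Let $\nabla_w$, $\nabla_w^2$ and $\Delta_w$ be the gradient, Hessian and Laplacian in the variable $x_w$.

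**Lemma 2.** *Regard $H=H(W|Y)$ as a function of the codebook. For every $w$ and $a\in\mathbb R^n$,*

$$\nabla_wH=-p_w\,\mathbb E[X-X'\mid W=w],\tag{1}$$

$$a^{\mathsf T}(\nabla^2_wH)\,a=-p_w\,\mathbb E\big[\langle Z,a\rangle\langle Z',a\rangle1_{\mathcal E}\mid W=w\big].\tag{2}$$

*Consequently,*

$$-\sum_w\langle x_w,\nabla_wH\rangle=\tfrac12\mathbb E|X-X'|^2=\mathbb E\big[(|Z|^2-\langle Z,Z'\rangle)1_{\mathcal E}\big].\tag{3}$$

*Proof.* See Appendix A. ∎

By (2), small random moves of the codewords reduce the loss when $Z$ and $Z'$ are positively aligned on the error event. The next theorem shows that they must be aligned.

**Theorem 3 (Pointwise Stam inequality).** *For every prior, every codebook and every $\tau\ge1$,*

$$\Pr\Big(\langle Z,Z'\rangle<ne^{-2\iota/n}-K(\sqrt{n\tau}+\tau)\Big)\le Ke^{-\tau}.$$

*Proof.* See Appendix B. ∎

The mean of $\langle Z,Z'\rangle$ is the Fisher information of $Y$. Stam's inequality says that this mean is at least $ne^{-2I(W;Y)/n}$. For a code with few errors, however, the mean is dominated by the event $Z'=Z$, which contributes nothing to (2). Theorem 3 remains informative after conditioning on a rare error event.

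### B. The distortion and cost of a stable language

For each meaning, define

$$h_w=\log\frac1{p_w},\qquad \sigma_w=\min\big(\lambda^{-1},e^{2h_w/n}\big),\qquad C_w=\frac n2\log\sigma_w .$$

Here $\sigma_w-1$ is the power that Shannon's formula requires to carry $h_w$ nats, capped where further power is not worth its price. The corresponding objective is

$$F^\circ=\sum_wp_w\Big[h_w-C_w+\frac{\lambda n}2(\sigma_w-1)\Big].$$

**Theorem 4 (Every stable language is nearly optimal).** *For every $n$, every prior and every $\lambda\in(0,1]$, we have $F^*\ge F^\circ-K\sqrt n/\lambda$. Every codebook satisfies*

$$F(x)\le F^\circ+\frac12\langle x,\nabla F(x)\rangle-\frac12\sum_w(\sigma_w-1)\Delta_wF(x)+\frac{K\sqrt n}\lambda .\tag{4}$$

*In particular, every stable language satisfies*

$$F(x)\le F^*+\frac{K\sqrt n}{\lambda}.\tag{5}$$

*Proof.* See Appendix C. ∎

Thus no language of equal or smaller cost has a distortion lower by more than $K\sqrt n/\lambda$. Every stable language lies near the boundary of the distortion-cost region of language design. The bound does not depend on the number of meanings or on their prior.

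**Corollary 5.** *Suppose there are $N=e^{nR}$ equiprobable meanings and $\lambda\le e^{-2R}$. Every stable language satisfies*

$$\frac Ln\le e^{2R}-1+\frac K{\lambda^2\sqrt n},\qquad \varepsilon\le e^{2R}\Big(\lambda+\frac K{\sqrt n}\Big).$$

*Proof.* Here $F^\circ=\lambda n(e^{2R}-1)/2$, so (4) gives the first bound. For the second, use $\sum_w\Delta_wF\ge0$, equation (2), Theorem 3 and $\iota\le nR$:

$$\lambda n\ge\mathbb E[\langle Z,Z'\rangle1_{\mathcal E}]\ge\varepsilon ne^{-2R}-K\sqrt n .\qquad∎$$

With $R$ bounded and $\lambda=n^{-1/6}$, the error tends to zero and the power is at most Shannon's minimum $e^{2R}-1$ plus $o(1)$.

### C. Fixed power

A power constraint in place of a price gives a sharper conclusion.

**Theorem 6 (Every locally optimal code achieves capacity).** *Let there be $N=e^{nR}$ equiprobable meanings. Let $P>0$ and $R<C=\frac12\log(1+P)$. Suppose $x$ is a local minimizer of $H(W|Y)$ on either of the sets*

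$$\Big\{\frac1N\sum_w|x_w|^2\le nP\Big\},\qquad\big\{|x_w|^2=nP\text{ for all }w\big\}.$$

*Then*

$$\varepsilon\le\exp\Big(1-cn\big(e^{-2R}-e^{-2C}\big)^2\Big).$$

*Proof.* See Appendix D. ∎

Since $e^{-2R}-e^{-2C}\ge2(C-R)/(1+P)$, every such code satisfies

$$\log N\ge nC-K(1+P)\sqrt{n\log(e/\varepsilon)} .$$

The best equal-energy codes also fall short of $nC$ by order $\sqrt n$ at any fixed error probability below $1/2$ [3]. For such error probabilities, the order of this term cannot be improved.

## V. Repeated Exploitation

Unstable fixed points can be useless: the all-zero codebook is a fixed point. We therefore allow the transmitter small errors. Fix any $\eta>0$ and any initial codebook $x^0$, and let

$$x^{k}=T(x^{k-1})+\frac{\eta}{k^2}\,\xi^k,\qquad k\ge1,\tag{6}$$

where the $\xi^k$ are independent and uniform in the unit ball of $\mathbb R^{nN}$. The errors have total length at most $2\eta$, which may be arbitrarily small compared with a single codeword.

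**Theorem 7 (Exploitation reaches the value of design).** *For every $n$, every prior and every $\lambda\in(0,1]$, the following hold almost surely. The sequence (6) is bounded, $|x^k-x^{k-1}|\to0$, and at least one accumulation point is stable. Moreover, $F(x^k)$ converges, and*

$$\lim_{k\to\infty}F(x^k)\le F^*+\frac{K\sqrt n}\lambda .$$

*Proof.* See Appendix E. ∎

**Remark 2.** By uniform continuity, $J(x^{k+j},x^k)$ has the same limit for each fixed integer $j$. It is therefore eventually harmless for one party to be a bounded number of rounds ahead. Simultaneous updating from a mismatched language is different. It interleaves two separate chains of best responses, which need not approach the same language. This is the oscillation described in [1].

## VI. An Example

Consider uncoded transmission of $n$ independent fair bits.

### A. Gaussian channel

Let the codebook be $\{-a,a\}^n$ with $a>0$. Let $m$ be the minimum mean-square error for one symbol. By symmetry,

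$$\mathbb E[X-X'\mid W=w]=\frac m{a^2}\,x_w .$$

By (1), uncoded transmission is a fixed point at the price $\lambda=m/a^2$. Neither party can improve it alone.

It is nevertheless unstable for large $n$. We have $\mathbb E\langle Z,Z'\rangle=n(1-m)$, and $\Pr(W'=W)$ decays exponentially. Equation (2) gives

$$\sum_w\Delta_wF=n\Big(\frac{m(1+a^2)}{a^2}-1\Big)+o(1).$$

The linear estimator has error $a^2/(1+a^2)$ and is strictly suboptimal for a binary input. The sum is therefore negative for large $n$, and some small change in the codebook is amplified by the two parties' responses.

### B. Binary symmetric channel

With binary messages of equal cost, no such improvement occurs. The argument of [4] carries over to logarithmic loss. For crossover probability $0<b<1/2$ and Hamming distance $d$,

$$-\log q_x(w|y)=\log\sum_j\frac{p_j}{p_w}\Big(\frac{1-b}b\Big)^{d(y,x_w)-d(y,x_j)} .$$

Flipping a bit of $y$ away from $x_w$ does not decrease any exponent. Sending $x_w$ makes the set of such disagreements stochastically smallest. Every codebook is therefore a best response to its own posterior. For uncoded transmission the best response is unique, so it also survives small changes in the decoder. The freedom to move messages continuously is thus essential to our results.

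## VII. Extension

### A. Speed and restricted encoders

Theorem 7 gives no rate of convergence. It also treats the encoder as a table. An encoder with few parameters cannot move its codewords separately, and Section IV does not apply to it. It would be useful to know which architectures allow enough moves for a version of (4).

### B. Other distortions and channels

We bound the error probability of codes that locally minimize logarithmic loss. We have not treated codes that locally minimize the error probability itself. Distortions that measure similarity between meanings, and non-Gaussian channels, also remain open.

## VIII. Conclusion

On the white Gaussian channel under logarithmic loss, with free codewords, the gap between language exploitation and language design is at most $K\sqrt n/\lambda$ at every stable language. The reason is geometric. A code that wastes power has errors whose two noise explanations are aligned, and that alignment provides a direction of improvement.

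## Appendix A. Proof of Lemma 2

Let $\varphi$ be the standard Gaussian density, and let $f(y)=\sum_wp_w\varphi(y-x_w)$. Up to a constant, $H=\int f\log f$. Also,

$$\nabla\log f(y)=-\mathbb E[Z'\mid Y=y].$$

The Gaussian tails justify differentiation under the integral and integration by parts. We obtain

$$\nabla_wH=p_w\,\mathbb E[\nabla\log f(x_w+Z)]=-p_w\,\mathbb E[Z'\mid W=w].$$

Since $Z'=Z+X-X'$, this is (1).

Let $\partial$ denote differentiation in $x_w$ along $a$. Then

$$\partial^2H=\int(\partial^2f)\log f+\int\frac{(\partial f)^2}f .$$

One integration by parts shows that the first term equals $-p_w\mathbb E[\langle Z,a\rangle\langle Z',a\rangle\mid W=w]$. The second term equals

$$p_w\,\mathbb E\big[q_x(w|Y)\langle Z,a\rangle^2\mid W=w\big].$$

This cancels the contribution of $\{W'=W\}$ to the first term, proving (2).

Finally, (3) follows from (1), the symmetry of $W$ and $W'$, and the identity $X-X'=Z'-Z$. ∎

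## Appendix B. Proof of Theorem 3

Say that a statement holds *typically* if it fails with probability at most $Ke^{-\tau}$. A standard Gaussian vector in $\mathbb R^n$ typically has squared norm at most $n+2\sqrt{n\tau}+2\tau$ [18]. This proves the theorem when $\tau>n$, so assume $1\le\tau\le n$. Put

$$\delta=\sqrt{\tau/n},\qquad s=1+\delta\le2,\qquad r=\sqrt\tau .$$

Let $V$ be an independent standard Gaussian vector, and define

$$\tilde Y=Y+\sqrt\delta\,V,\qquad \tilde Z=\tilde Y-X,\qquad \tilde Z'=\tilde Y-X' .$$

Write $\varphi_s$ for the density of $\mathcal N(0,sI_n)$. Let $\tilde f$ be the density of $\tilde Y$, and let $\mu_w=\Pr(W=w\mid\tilde Y)$. The pair $(W',\tilde Y)$ has the same law as $(W,\tilde Y)$.

**Step 1: the output density falls steeply in some direction.** Define

$$g(y)=\min_{|v|\le1}\tilde f(y+rv),\qquad \theta(y)=\frac1r\log\frac{\tilde f(y)}{g(y)}\ge0,$$

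and let $v(y)$ be a measurable minimizer. Let $\omega_n$ be the volume of the unit ball, and put $\kappa(t)=n(t\omega_n)^{1/n}$.

The set $\{\tilde f>t\}$ has volume at most $1/t$, and it contains the $r$-neighborhood of $\{g>t\}$. Suppose the latter is nonempty. Write the two volumes as $\omega_nb^n$ and $\omega_na^n$, respectively. The Brunn–Minkowski inequality gives $b\ge a+r$, and $n/b\ge\kappa(t)$. Hence

$$\operatorname{vol}\{g>t\}\le e^{-r\kappa(t)}\operatorname{vol}\{\tilde f>t\}.$$

Set $\Phi(z)=\int_0^ze^{r\kappa(t)}dt$. Integrating the last inequality over $t$ gives $\int\Phi(g(y))\,dy\le1$. By Markov's inequality, typically $\Phi(g(\tilde Y))\le e^\tau\tilde f(\tilde Y)$.

From now on, evaluate $g$, $\theta$ and $v$ at $\tilde Y$, and write $k=\kappa(\tilde f(\tilde Y))$. Since $\Phi(g)\ge(g/2)e^{r\kappa(g/2)}$, typically

$$k\,e^{-(r\theta+\log2)/n}=\kappa(g/2)\le\theta+\frac{\tau+\log2}r .$$

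The bounds $\tilde f\le(2\pi)^{-n/2}$ and $\omega_n\le(2\pi e/n)^{n/2}$ give $k\le\sqrt{en}$. If $\theta\le k$, the left side is therefore at least $k-er-\sqrt e\log2$. In either case, typically

$$\theta\ge k-6\sqrt\tau .\tag{7}$$

**Step 2: both explanations point in that direction.** Expanding the Gaussian mixture gives

$$e^{-r\theta}=\frac{\tilde f(\tilde Y+rv)}{\tilde f(\tilde Y)}=\mathbb E\Big[\exp\Big(-\frac{r\langle\tilde Z,v\rangle}s-\frac{r^2|v|^2}{2s}\Big)\,\Big|\,\tilde Y\Big].$$

By conditional Markov and (7), typically

$$\langle\tilde Z,v\rangle\ge s\theta-\frac r2-\frac{s\tau}r\ge k-9\sqrt\tau .$$

The same holds for $\tilde Z'$. Put $t=\max(k-9\sqrt\tau,0)$ and $u=tv$. The vector $u$ is a function of $\tilde Y$. Typically,

$$\langle\tilde Z,u\rangle\ge t^2,\qquad \langle\tilde Z',u\rangle\ge t^2,\qquad |u|^2\le t^2 .\tag{8}$$

**Step 3: the remaining components are not strongly opposed.** Condition on $\tilde Y$. Put $\beta=\sqrt{\delta/s}$, $\zeta=\sqrt s\,V$ and $z_w=\tilde Y-x_w$. Given $W=w$, the vector $\zeta$ has law $\mathcal N(\beta z_w,I_n)$. Let $\ell_w$ be the density of this law with respect to $\mathcal N(\beta u,I_n)$, and let $\ell=\sum_w\mu_w\ell_w$.

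Given $\tilde Y$ and $\zeta$, the meanings $W$ and $W'$ are independent posterior samples. Thus $(W,W',\zeta)$ has density $\mu_w\mu_{w'}\ell_w\ell_{w'}/\ell$. A Gaussian integral gives

$$\int\ell_w\ell_{w'}\,d\mathcal N(\beta u,I_n)=\exp\big(\beta^2\langle z_w-u,z_{w'}-u\rangle\big).$$

It follows that

$$\mathbb E\Big[\ell(\zeta)\,e^{-\beta^2\langle\tilde Z-u,\tilde Z'-u\rangle}\Big]=1,\qquad \mathbb E\big[1/\ell(\zeta)\big]=1 .$$

Typically both random variables are at most $e^\tau$. Multiplying them gives

$$\langle\tilde Z-u,\tilde Z'-u\rangle\ge-\frac{2\tau}{\beta^2}\ge-4\sqrt{n\tau}.$$

Combining this with (8) and $k\le\sqrt{en}$, we obtain typically

$$\langle\tilde Z,\tilde Z'\rangle\ge t^2-4\sqrt{n\tau}\ge k^2-K\sqrt{n\tau}.\tag{9}$$

**Step 4: removing the added noise.** The vector $V$ is independent of $(Z,Z')$, so typically

$$\langle\tilde Z,\tilde Z'\rangle-\langle Z,Z'\rangle=\sqrt\delta\,\langle V,Z+Z'\rangle+\delta|V|^2\le K\sqrt{n\tau}.\tag{10}$$

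Given $(Y,\tilde Y)$, the meaning $W$ has law $q_x(\cdot|Y)$. Hence $\mathbb E[\mu_W/q_x(W|Y)]=1$, and typically

$$\tilde f(\tilde Y)=\frac{p_W\varphi_s(\tilde Z)}{\mu_W}\ge e^{-\tau-i}\varphi_s(\tilde Z).$$

Typically we also have $|\tilde Z|^2/s\le n(1+4\delta)$. Together these give

$$2\pi e\,\tilde f(\tilde Y)^{2/n}\ge e^{-2i/n-7\delta}\ge e^{-2\iota/n}-7\delta .$$

By Stirling's formula and $\tilde f\le(2\pi)^{-n/2}$,

$$k^2\ge2\pi en\,\tilde f(\tilde Y)^{2/n}-K\log(2n).$$

Thus typically $k^2\ge ne^{-2\iota/n}-K\sqrt{n\tau}$. With (9) and (10), this proves the theorem. ∎

## Appendix C. Proof of Theorem 4

**Proof of (4).** Let

$$\mathcal G=\frac12\langle x,\nabla F\rangle-\frac12\sum_w(\sigma_w-1)\Delta_wF .$$

By (2) and (3),

$$\mathcal G=\frac\lambda2L-\frac{\lambda n}2\mathbb E[\sigma_W-1]+\frac12\mathbb E\big[(\sigma_W\langle Z,Z'\rangle-|Z|^2)1_{\mathcal E}\big].\tag{11}$$

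Integrating the tail in Theorem 3 gives

$$\mathbb E\big(ne^{-2\iota/n}-\langle Z,Z'\rangle\big)_+\le K\sqrt n .$$

We also have $\mathbb E(|Z|^2-n)_+\le\sqrt{2n}$ and $\sigma_W\le1/\lambda$. Furthermore,

$$\sigma_W\,ne^{-2\iota/n}=ne^{2(C_W-\iota)/n}\ge n+2(C_W-\iota).$$

The last term of (11) is therefore at least $\mathbb E[(C_W-\iota)1_{\mathcal E}]-K\sqrt n/\lambda$.

We now remove the indicator. Since $C_W\le h_W$, we have $C_W-\iota\le-\log q_x(W|Y)$. Given $(W,Y)$, the event $\mathcal E^c$ has probability $q_x(W|Y)$. As $-t\log t\le1$,

$$\mathbb E[(C_W-\iota)1_{\mathcal E^c}]\le1 .$$

Since $\mathbb Ee^{-i}=1$, we have $\Pr(i<-t)\le e^{-t}$, and so $\mathbb E\iota\le I(W;Y)+1$. Consequently,

$$\mathbb E[(C_W-\iota)1_{\mathcal E}]\ge\mathbb EC_W-I(W;Y)-2=H(W|Y)-\mathbb E[h_W-C_W]-2 .$$

Substitution in (11) gives $\mathcal G\ge F(x)-F^\circ-K\sqrt n/\lambda$, which is (4).

**The lower bound on $F^*$.** Take any language of finite cost. Let $f_w$ be the density of $Y$ given $W=w$, and let $L_w=\mathbb E[|X|^2\mid W=w]$.

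Round $\sigma_w$ up to the nearest value $\sigma'_w$ in the grid

$$\{\lambda^{-1}e^{-2j/n}:\ j=0,1,\dots\}\cap[1,\infty).$$

This grid has $m\le1+\frac n2\log\frac1\lambda$ points. Let $\bar f$ be the equal mixture of the output density and the $m$ Gaussian densities $\varphi_{\sigma'}$, with $\sigma'$ in the grid. Then

$$I(W;Y)\le\sum_wp_w\,\mathrm{KL}(f_w\|\bar f)\le\log(m+1)+\sum_wp_w\min\big\{h_w,\mathrm{KL}(f_w\|\varphi_{\sigma'_w})\big\}.$$

The differential entropy of $f_w$ is at least that of $Z$, so

$$\mathrm{KL}(f_w\|\varphi_{\sigma'_w})\le\frac n2\log\sigma'_w+\frac{L_w+n}{2\sigma'_w}-\frac n2 .$$

Bound the minimum by the convex combination with weight $\alpha_w=\lambda\sigma'_w\le1$ on its second term. Either $\alpha_w=1$ or $h_w=C_w$. Also, $\frac n2\log\sigma'_w\le C_w+1$. The minimum is therefore at most

$$C_w+1+\frac\lambda2L_w-\frac{\lambda n}2(\sigma_w-1).$$

Since $D\ge H(W)-I(W;Y)$, we conclude that

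$$D+\frac\lambda2L\ge F^\circ-1-\log(m+1)\ge F^\circ-\frac{K\sqrt n}\lambda .$$

Finally, Proposition 1 gives $\mathcal G\le0$ at a stable codebook. This proves (5). ∎

## Appendix D. Proof of Theorem 6

In the average-power case the constraint is active. Otherwise $\nabla H=0$, and (3) forces all codewords to coincide. That configuration is not a local minimum, because moving one codeword strictly reduces $H$.

In both cases there are Lagrange multipliers $\lambda_w$ with $\nabla_wH=-\lambda_wp_wx_w$. In the average-power case they are all equal. Equation (3) gives

$$nP\sum_wp_w\lambda_w=\mathbb E\big[(|Z|^2-\langle Z,Z'\rangle)1_{\mathcal E}\big]\ge0 .\tag{12}$$

Let $v_w$ be a unit vector parallel to $x_w$, chosen arbitrarily if $x_w=0$. Moving only $x_w$, in a direction $a\perp v_w$, is tangent to either constraint. The second-order necessary condition is

$$a^{\mathsf T}(\nabla_w^2H)\,a+\lambda_wp_w|a|^2\ge0 .$$

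Sum this over an orthonormal basis of $v_w^\perp$ and over $w$. With $U=\langle Z,v_W\rangle\langle Z',v_W\rangle$, equation (2) gives

$$\mathbb E\big[(\langle Z,Z'\rangle-U)1_{\mathcal E}\big]\le(n-1)\sum_wp_w\lambda_w .$$

All posterior probabilities are positive, so $\varepsilon>0$. Using (12) and dividing by $\varepsilon$,

$$(1+P)\,\mathbb E[\langle Z,Z'\rangle\mid\mathcal E]\le\mathbb E[|Z|^2\mid\mathcal E]+P\,\mathbb E[U\mid\mathcal E].\tag{13}$$

Consider the three variables

$$ne^{-2R}-\langle Z,Z'\rangle,\qquad |Z|^2-n,\qquad U .$$

For every $\tau\ge1$, each exceeds $K(\sqrt{n\tau}+\tau)$ with probability at most $Ke^{-\tau}$. For the first, use Theorem 3 and $\iota\le nR$. For the other two, use Gaussian tails and $|U|\le|\langle Z,v_W\rangle|\,|Z'|$.

Put $\tau_0=\log(e/\varepsilon)$. Conditionally on $\mathcal E$, the tail probability at $\tau=\tau_0+t$ is at most $Ke^{-t}$. Each of the three conditional means is therefore at most $K(\sqrt{n\tau_0}+\tau_0)$. Dividing (13) by $n(1+P)$ gives

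$$e^{-2R}-\frac1{1+P}\le K\Big(\sqrt{\frac{\tau_0}n}+\frac{\tau_0}n\Big).$$

The left side lies in $(0,1)$. Hence $\tau_0\ge cn(e^{-2R}-e^{-2C})^2$, as claimed. ∎

## Appendix E. Proof of Theorem 7

In this appendix, constants may depend on all the fixed parameters and on $x^0$.

**Step 1: descent.** Let $a=\lambda\min_wp_w/2$. Strong convexity gives

$$F(T(x))\le J(T(x),x)\le F(x)-a|T(x)-x|^2 .$$

By (1), $|\nabla F(x)|=O(|x|)$, while $F(x)\ge a|x|^2$. Thus $\sqrt F$ is globally Lipschitz. The errors in (6) are summable, so $F(x^k)$ and $x^k$ are bounded. It follows that

$$F(x^k)\le F(x^{k-1})-a|T(x^{k-1})-x^{k-1}|^2+O(k^{-2}).$$

Therefore $F(x^k)$ converges, every accumulation point is a fixed point, and

$$\sum_k|x^k-x^{k-1}|^2<\infty .\tag{14}$$

**Step 2: escape from an unstable fixed point.** Let $z$ be an unstable fixed point, and use the inner product from Proposition 1. Let $m_1>1$ be the largest eigenvalue of $DT(z)$. Let $m_2$ be the next distinct eigenvalue, or zero if there is none. Choose $b>0$ such that

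$$m:=m_1-2b>\max(1,\,m_2+2b).$$

Choose $r_z>0$ so that $\|DT-DT(z)\|\le b$ on the ball $B(z,2r_z)$.

Split the difference of two points in this ball as $d_1+d_2$, where $d_1$ is the component in the top eigenspace. Suppose $|d_2|\le|d_1|$. After applying $T$, the new components satisfy

$$|d_1'|\ge m|d_1|,\qquad |d_2'|\le(m_2+2b)|d_1|\le|d_1'| .$$

Now take two trajectories that differ at time $k$ by a multiple $d$ of a fixed top eigenvector, and that have the same later errors. If both stay in the ball from time $k$ to time $k+t$, then $m^t|d|\le4r_z$.

Condition on all the errors except $\xi^k$. Consider the values of $\xi^k$ that keep the trajectory in the ball during this period. They meet every line parallel to the eigenvector in a set of diameter $O(k^2m^{-t})$. By Fubini's theorem, their probability is $O(k^2m^{-t})$.

Take $t=\lceil4\log k/\log m\rceil$. By the Borel–Cantelli lemma, almost surely, for all large $k$, the trajectory does not remain in $B(z,2r_z)$ from time $k$ to time $k+t$.

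**Step 3: some accumulation point is stable.** Countably many open balls $B(z,r_z)$ cover the unstable fixed points. Almost surely, Step 2 holds for all of them.

Suppose every accumulation point is unstable. The accumulation points form a compact set, so finitely many of these balls together contain $x^k$ for all large $k$. From every sufficiently late time $k$, the trajectory must then move a fixed positive distance within $O(\log k)$ steps. By Cauchy–Schwarz, these steps contribute $\Omega(1/\log k)$ to (14).

Take consecutive windows of this kind. The $j$th starts at time $O(j^2)$, so their contributions have a divergent sum. This contradicts (14).

Some accumulation point is therefore stable. The limit of $F(x^k)$ equals the value of $F$ there, and Theorem 4 completes the proof. ∎
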